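\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
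\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\cor}{\mathrm{cor}}
\newcommand{\erf}{\mathrm{erf}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\raw}{\mathrm{raw}}
\newcommand{\bad}{\mathrm{bad}}
\newcommand{\eps}{\epsilon}

\title{Hardness of Properly Learning Halfspaces with a Margin\\ to Exponentially Small Advantage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much time a proper learner for $\gamma$-margin halfspaces can save if it only has to beat random guessing. Diakonikolas, Kane and Manurangsi reached error $1.01\cdot\opt_\gamma+\eps$ in time $\poly(d/\eps)\cdot 2^{\tilde O(1/\gamma^2)}$. They showed that the exponent $2$ is necessary for small $\eps$, and asked whether it is necessary for every $\eps<1/2$. We prove that it is, even for $\eps$ almost exponentially close to $1/2$. Assume that 3SAT requires randomized time $2^{n^{1-o(1)}}$, and let $c>0$ be a small constant. Given that $\opt_\gamma\le\gamma^c$, finding a halfspace with error $1/2-2^{-(1/\gamma)^c}$ takes time $2^{(1/\gamma)^{2-O(c)}}$. The same holds if the learner may output an arbitrary function of $(1/\gamma)^c$ halfspaces. A loss linear in $c$ is unavoidable: we give a proper learner that attains this error in time $\poly(d)\cdot2^{\tilde O((1/\gamma)^{2-c})}$. The lower bound rests on a reduction of nearly linear size from 3SAT to real linear systems with a polynomial gap in group sparsity.
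\end{abstract}

\section{Introduction}

\subsection{Background and Problem Definition}

A vector $\bw\in\R^d$ defines the halfspace $h_\bw(\bx)=\sign(\langle\bw,\bx\rangle)$. An \emph{affine} halfspace may also have a nonzero threshold. Let $\D$ be a distribution on $\B_d\times\{\pm1\}$, where $\B_d$ is the Euclidean unit ball.\footnote{We assume that $\bx\neq\mathbf 0$ almost surely. An atom at the origin would shift the error of every $h_\bw$ by the same amount, through the tie-breaking rule alone.} The error of a hypothesis $h$ is $\pr_{(\bx,y)\sim\D}[h(\bx)\ne y]$. It is compared with the best $\gamma$-margin error
\[
\opt^\D_\gamma=\min_{\|\bw\|_2\le1}\ \pr_{(\bx,y)\sim\D}\big[y\langle\bw,\bx\rangle\le\gamma\big].
\]
An \emph{$\alpha$-agnostic learner} receives i.i.d.\ samples from $\D$ and must reach error $\alpha\cdot\opt_\gamma^\D+\eps$. A learner is \emph{proper} if its output is a halfspace.

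We are interested in a much more modest goal. An \emph{$(\eta,\xi)$-weak learner} only has to work when $\opt_\gamma^\D\le\eta$. In that case it must output, with probability at least $2/3$, a hypothesis with error at most $1/2-\xi$. We call $\xi$ the \emph{advantage}. An $\alpha$-agnostic learner with $\eps<1/2$ is a weak learner with $\xi=1/2-\eps-\alpha\eta$. Learners that run in exponential time can detect and use exponentially small advantages, so we allow $\xi$ to be that small.

\subsection{Related and Prior Work}

Improving on Ben-David and Simon~\cite{BS00}, Diakonikolas, Kane and Manurangsi~\cite{DKM19} gave a $1.01$-agnostic proper learner with runtime $\poly(d/\eps)\cdot2^{\tilde O(1/\gamma^2)}$; see also~\cite{DKM20}. They proved a lower bound of $2^{(1/\gamma)^{2-o(1)}}$ for each constant $\alpha$, provided that $\eps$ is below a small constant $\eps_0(\alpha)$. In \cite[Section 3.1]{DKM19} they ask whether $\eps_0(\alpha)$ can be replaced by $1/2$. Improper learners need only time $2^{\tilde O(1/\gamma)}$ for constant $\eps$~\cite{SSS10,BS12}, so a lower bound with exponent $2$ has to restrict the hypothesis somehow.

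Without a margin, weak proper learning is NP-hard for all constants $\eta,\xi>0$~\cite{GR09,FGKP09}. Under quasi-polynomial reductions, \cite{FGKP09} reaches advantage $2^{-\Omega(\sqrt{\log d})}$. Hardness with constant advantage extends to functions of constantly many halfspaces~\cite{GS21}. Daniely~\cite{Dan16} and Tiegel~\cite{Tie23} rule out inverse polynomial advantage for all polynomial time learners, under assumptions on random XOR formulas and on lattices respectively. Daniely's result allows a margin. These results do not identify the exponent in the runtime, and they do not reach advantage $2^{-(1/\gamma)^{\Omega(1)}}$.

The lower bound of \cite{DKM19} is stated under the Exponential Time Hypothesis, which was refuted in 2026; see~\cite{MIT26}. We use the weaker hypothesis of Stearns and Hunt~\cite{SH90}, which remains open. In its randomized form~\cite[Section 7]{MIT26}, the \emph{Satisfiability Hypothesis} (SH) says that for no $\zeta>0$ can a bounded-error algorithm decide 3CNF formulas of size $n$ in time $O(2^{n^{1-\zeta}})$. Here the size is the number of variables plus the number of clauses.

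Our reduction passes through sparse solutions of linear systems, whose inapproximability goes back to~\cite{ABSS97,DKRS03}. Over finite fields, polynomial gaps were obtained in 2026; see Gao's account~\cite{Gao26} of Song's reduction. We need a gap over the reals that survives small violations of the equations and costs only a nearly linear blow-up. We construct one directly.

\subsection{Our Contributions}

Our main result determines, up to a constant factor, how much a small advantage saves in the exponent.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for every constant $0<c<1/C$, as $\gamma\to0$.
\begin{enumerate}
\item Assuming randomized SH, no $(\gamma^c,\,2^{-(1/\gamma)^c})$-weak proper learner runs in time $O\big(2^{(1/\gamma)^{2-Cc}}\cdot2^{d^{1-Cc}}\big)$. This remains true if the learner may output any Boolean function of $(1/\gamma)^c$ affine halfspaces.
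\item There is a $(1/2-\gamma,\,2^{-(1/\gamma)^c})$-weak proper learner with runtime $\poly(d)\cdot2^{\tilde O((1/\gamma)^{2-c})}$.
\end{enumerate}
\end{theorem}

The detailed statements are Theorem~\ref{thm:red} for the lower bound and Theorem~\ref{thm:alg} for the algorithm. To interpret them, fix any $\eta\in(0,1/2)$. As long as $\log(1/\xi)=(1/\gamma)^{o(1)}$, weak proper learning has the same exponent $2$ as $1.01$-agnostic proper learning. Once $\log(1/\xi)=(1/\gamma)^{\Omega(1)}$, the exponent drops below $2$. In particular, the question of \cite{DKM19} has a positive answer (Corollary~\ref{cor:question}). We do not determine the best value of $C$, and the value given by our proof is large.

The same reduction applies to polynomial time learners under a weaker assumption.

\begin{theorem}\label{thm:np}
There is a constant $c>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, for no constant $a$ is there a $(\gamma^c,(\gamma/d)^a)$-weak proper learner with runtime $\poly(d/\gamma)$.
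\end{theorem}

\begin{remark}\label{rem:nets}
Theorem~\ref{thm:main}(1) covers threshold networks of any depth whose first layer has width $(1/\gamma)^c$. The bound also covers two-layer networks of any width, in the following sense. It applies to learners that output $f=\sum_ia_ih_i$, with affine halfspaces $h_i$ and $\sum_i|a_i|\le2^{(1/\gamma)^c}$, whose hinge loss $\E[\max(0,1-yf(\bx))]$ is at most $0.99$.
\end{remark}

\subsection{Our Techniques}

\paragraph{Overview of the Algorithm.}
The algorithm tries random halfspaces, as does the weak learner of Long and Servedio~\cite{LS11}. A Gaussian vector shifted by about $1/\gamma$ toward the optimal $\bw^*$ has noticeable advantage. Polynomial extrapolation shows that some shift of length about $1/(\gamma\sqrt k)$ still has advantage $2^{-\tilde O(k)}$ in absolute value. An unshifted Gaussian imitates such a shift with probability about $2^{-1/(k\gamma^2)}$.

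\paragraph{Overview of the Computational Lower Bound.}
We turn a formula into linear equations that have a sparse $0/1$ solution if the formula is satisfiable, and no sparse approximate solution otherwise. In the spirit of~\cite{GR09,FGKP09}, an example consists of a small signal that carries the label, plus a random combination of the equations. We add heavy noise on a few random groups of coordinates. A sparse solution rarely sees any of this noise, while other vectors are swamped by it. By itself this leaves a polynomially small advantage, so we also make the low odd moments of the signal vanish. In the unsatisfiable case, \emph{every} Fourier coefficient of the labeled distribution is then exponentially small.

This method can test equations and sparsity, but it gives no way to test the nonnegativity constraints used in~\cite{DKM19}. We must therefore analyze tables of real numbers whose entries may cancel. This takes two steps.

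First, we lay a PCP out on a grid and encode it by a tensor power of a linear lossless condenser~\cite{GUV09}. Points, lines and planes receive labels of $n^{o(1)}$ bits. On any list of polynomially many labels, restriction to a random subface is almost injective. Hence there is almost no cancellation, and a single label can be transported across the whole grid. Using a code to prevent cancellation is an idea of Dinur, Kindler, Raz and Safra~\cite{DKRS03}. The condenser lets us handle lists that are much longer than the labels themselves. The transport argument is of the kind used to trivialize near-coverings~\cite{DM22}.

Second, the labels are too long to index coordinates, so we replace them by short fingerprints and certify each fingerprint along a binary tree. The analysis uses list recovery on a tree, as in~\cite{NPR11}. To stop false fingerprints from canceling each other, each node also records a hash of the siblings along its path from the root. This works because lossless expanders preserve the $\ell_1$-norm of sparse vectors~\cite{BGIKS08}.

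\subsection{Preliminaries}

Logarithms are in base two, and $\be^i$ is the $i$-th standard basis vector. A \emph{table} on a finite set $X$ is a function $\mu:X\to\R$. Its \emph{mass} on $S\subseteq X$ is $\sum_{x\in S}|\mu(x)|$, and $\|\mu\|$ is its mass on $X$. We write $|\mu|$ for the table of absolute values. The \emph{image} of $\mu$ under $f:X\to Y$ is the table $(f\mu)(y)=\sum_{x:f(x)=y}\mu(x)$. Taking images is linear and does not increase $\|\cdot\|$. Distances between tables refer to $\|\cdot\|$, and distances between probability distributions refer to total variation.

In Section~\ref{sec:lb}, $n$ is the size of the input formula, assumed large, and $\ell=\lceil\log n\rceil$. All $o(1)$ terms depend on $n$ only.

\section{Weak Proper Learning of Halfspaces with a Margin}

This section proves the algorithmic half of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:alg}
Let $0<\eps\le1/2$, let $k\ge1$ be an integer, and put $\lambda=\ln(2/(\eps\gamma))$. There is a $(1/2-\eps,\,e^{-O(k\lambda)})$-weak proper learner with runtime $\poly(d)\cdot e^{O(k\lambda+\lambda/(k\gamma^2))}$.
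\end{theorem}

We use the standard low-degree approximation of a monomial.

\begin{fact}[{\cite[Theorem 3.3]{SV14}}]\label{fact:cheb}
For positive integers $S,J$ there is a polynomial $p(z)=\sum_{j=0}^Jp_jz^j$ with $|p(z)-z^S|\le2e^{-J^2/(2S)}$ on $[-1,1]$. It is a nonnegative combination of Chebyshev polynomials with total weight at most $1$, so $\sum_j|p_j|\le3^J$.
\end{fact}

Write $\cor(\bu)=\E[y\,h_\bu(\bx)]$, and set
\[
t^*=\frac{\sqrt{\ln(1/\eps)}}{\gamma},\quad J=\Big\lceil4k\ln\frac{6t^*}{\eps}\Big\rceil,\quad S=k(J+1),\quad \xi_0=\frac{\eps}{2\cdot3^J\sqrt{S+1}}.
\]

\begin{lemma}\label{lem:random}
If $\opt_\gamma^\D\le1/2-\eps$, then a standard Gaussian vector $\bg$ satisfies $|\cor(\bg)|\ge\xi_0/2$ with probability at least $p^*=\xi_0^2\,e^{-2(t^*)^2/k}/4$.
\end{lemma}

\begin{proof}
Let $\bw^*$ be optimal and let $Z=y\langle\bw^*,\bx\rangle/\|\bx\|_2\in[-1,1]$. Then $\pr[Z>\gamma]\ge1/2+\eps$. Define
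\[
F(t)=\E_\bg\big[\cor(\bg+\sqrt2\,t\bw^*)\big]=\E[\erf(tZ)].
\]
Since $\erf(t^*\gamma)\ge1-\eps$, we have $F(t^*)\ge(1/2+\eps)(1-\eps)-(1/2-\eps)\ge\eps$.

For $0\le j\le J$, let $t_j=t^*\sqrt{(j+1)/(S+1)}\le t^*/\sqrt k$. Apply Fact~\ref{fact:cheb} at the point $e^{-t_0^2z^2}$, and multiply by that number. For all real $z$ this gives
\[
\Big|e^{-(t^*)^2z^2}-\sum_jp_je^{-t_j^2z^2}\Big|\le2e^{-J/(4k)}.
\]
Integrate from $0$ to $Z$, multiply by $2t^*/\sqrt\pi$, and take expectations:
\[
\Big|F(t^*)-\sum_jp_j\frac{t^*}{t_j}F(t_j)\Big|\le3t^*e^{-J/(4k)}\le\eps/2.
\]
As $t^*/t_j\le\sqrt{S+1}$, some $j$ has $|F(t_j)|\ge\xi_0$. The event $|\cor(\cdot)|\ge\xi_0/2$ thus has probability at least $\xi_0/2$ under $N(\sqrt2\,t_j\bw^*,I)$. The density of this distribution with respect to $N(0,I)$ has second moment at most $e^{2t_j^2}$. The lemma follows from Cauchy--Schwarz.
\end{proof}

\begin{algorithm}
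\caption{Weak Proper Learner}
\begin{algorithmic}[1]
\State Draw $\lceil3/p^*\rceil$ standard Gaussian vectors. Let $U$ consist of them and their negatives.
\State Draw $O(\log|U|/\xi_0^2)$ samples from $\D$.
\State \Return the halfspace $h_\bu$, $\bu\in U$, with the fewest mistakes on the samples.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Almost surely $\cor(-\bg)=-\cor(\bg)$. By Lemma~\ref{lem:random}, with probability at least $0.95$ some $\bu\in U$ has $\cor(\bu)\ge\xi_0/2$. By Hoeffding's inequality, with probability at least $0.95$ all empirical correlations are accurate to within $\xi_0/8$. The output then has correlation at least $\xi_0/4$, and so its advantage is at least $\xi_0/8=e^{-O(k\lambda)}$. The runtime is $\poly(d/p^*)$.
\end{proof}

Taking $\eps=\gamma$ and $k=\lceil(1/\gamma)^c/\log^2(1/\gamma)\rceil$ gives Theorem~\ref{thm:main}(2).

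\section{Computational Hardness Results}\label{sec:lb}

All of our lower bounds come from one reduction.

\begin{theorem}\label{thm:red}
There are an absolute constant $C_0$ and a polynomial time reduction that takes a 3CNF formula of size $n$ and an integer $2\le L\le n^{1/3}$. It outputs a number $\gamma$ and a polynomial time sampler for a distribution $\D$ on $\B_d\times\{\pm1\}$ such that:
\begin{itemize}
\item (Completeness) If the formula is satisfiable, then $\opt_\gamma^\D\le1/L$.
\item (Soundness) Otherwise, $|\E_\D[y\,h(\bx)]|\le4^{-L}$ for every measurable $h:\R^d\to[-1,1]$ that depends on $\bx$ only through $L$ linear forms.
\item (Margin Parameter) $1/\gamma\le n^{1/2+o(1)}L^{C_0}$.
\item (Dimension) $d\le n^{1+o(1)}L^{C_0}$.
\end{itemize}
\end{theorem}

The sampler draws Gaussians; Remark~\ref{rem:bits} deals with finite precision. Most of the work goes into the following intermediate statement. We say that a vector \emph{touches} a set of coordinates if it is nonzero on at least one of them.

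\begin{theorem}\label{thm:sparse}
There is a polynomial time reduction that takes a 3CNF formula of size $n$ and an integer $1\le\kappa\le n$. It outputs a dimension $d$ with a special coordinate $*$, a list $\cE$ of vectors in $\{0,\pm1\}^d$, a list $\cG$ of sets of coordinates other than $*$ (\emph{groups}), and integers $V\ge n$ and $\Theta\le\kappa^{O(1)}n^{o(1)}$ such that:
\begin{itemize}
\item (Completeness) If the formula is satisfiable, then some $\bw\in\{0,1\}^d$ with $\bw_*=1$ is orthogonal to all of $\cE$ and touches at most $V$ groups.
\item (Soundness) Otherwise, every $\bu\in\R^d$ with $\bu_*=1$ that touches at most $\kappa V$ groups has $\sum_{\ba\in\cE}|\langle\ba,\bu\rangle|\ge n/\Theta$.
\item (Size) $d,|\cE|,|\cG|\le n\Theta$. Each group, and the support of each $\ba\in\cE$, has size at most $\Theta$.
\end{itemize}
Groups may be repeated, and are counted with multiplicity.
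\end{theorem}

\subsection{Lower Bounds for Every $\eps<1/2$}

The question of \cite{DKM19} concerns their Lemma 3.4, in which the learner only has to handle one margin $\gamma(d)$ per dimension. We answer it in that form.

\begin{corollary}\label{cor:question}
Fix constants $\alpha\ge1$, $0<\eps<1/2$ and $0<\zeta<1/2$. Let $\gamma(d)$ be computable in time $\poly(d)$, and suppose that for all large $d$,
\[
d^{-1/2+\zeta}\le\gamma(d)\le(\log d)^{-1/2-\zeta}\qquad\text{and}\qquad\gamma(d+1)\ge\zeta\gamma(d).
\]
Assuming randomized SH, no proper $\alpha$-agnostic learner for this $\eps$ and margin $\gamma(d)$ runs in time $2^{(1/\gamma(d))^{2-\zeta}}\poly(d)$.
\end{corollary}

\subsection{A PCP That Is Sound Against Signed Tables}\label{sec:outer}

We begin with a test on long labels. Its soundness is Lemma~\ref{lem:outer}.

\subsubsection{Constraints on a Grid}

\begin{fact}[\cite{Din07,PY91}]\label{fact:pcp}
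A 3CNF formula of size $n$ can be mapped in polynomial time to one with $M\le n\log^{O(1)}n$ clauses, in which each variable occurs $O(1)$ times. Satisfiability is preserved. If the input is unsatisfiable, every assignment falsifies $\Omega(M)$ clauses of the output.
\end{fact}

\begin{fact}[Rearrangeable networks~\cite{Ben65}]\label{fact:route}
Every permutation of $[D]^m$ is a composition of $2m-1$ permutations, each of which changes only one fixed coordinate. They can be found in time $\poly(D^m)$.
\end{fact}

Routing a PCP through such a network is a standard device~\cite{PS94}. Let $m=\lceil\ell^{1/3}\rceil$ and $r=2m-1$. Let $D$ be the least power of two with $D^m\ge4\max(M,n)$. Then $D^m=n^{1+o(1)}$ and $\log D=O(\ell^{2/3})$. A \emph{line in direction $j$} is obtained by fixing all coordinates except the $j$-th.

Split the lines of $[D]^m$ in direction $1$ into runs of four points. Place as many disjoint copies of the formula from Fact~\ref{fact:pcp} as will fit, with one clause per run and one variable occurrence per point. At least half of the runs are used. Let $\tau$ be a permutation of $[D]^m$ that cycles through the occurrences of each variable and fixes the unused points. Write $\tau=\tau_r\circ\dots\circ\tau_1$ as in Fact~\ref{fact:route}.

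An \emph{array} $A$ gives each point $v$ a symbol $A(v)=(A(v,t))_{t\in\mathbb Z_r}\in\F_2^r$. We impose two kinds of constraints:
\begin{itemize}
\item Each clause is satisfied by the values $A(\cdot,0)$ at its occurrences. This constraint belongs to the line in direction $1$ that contains the run.
\item $A(\tau_t(v),t)=A(v,t-1)$ for each $v$ and $1\le t\le r$. This constraint belongs to the line through $v$ in the direction of $\tau_t$.
\end{itemize}
Each constraint reads at most three bits, and each line has at most $(r+1)D$ constraints. An assignment of symbols to a line is \emph{legal} if it obeys the constraints of that line. A satisfying assignment yields an array that is legal on all lines.

\begin{lemma}\label{lem:grid}
Suppose that the formula is unsatisfiable. Take any array $A$, and for each line $\lambda$ any assignment $A_\lambda$ of symbols to its points. Then an $\Omega(1/m)$ fraction of the points $v$ lie on a line $\lambda$ for which $A_\lambda$ is illegal or $A_\lambda(v)\ne A(v)$.
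\end{lemma}

\begin{proof}
Let $\eps$ be this fraction. Every constraint violated by $A$ reads one of these points, and each point is read by at most $2r+1$ constraints. So $A$ violates $O(m\eps D^m)$ constraints. Each relation $A(\tau(v),0)=A(v,0)$ follows from a chain of $r$ equality constraints, and these chains are disjoint. A violated equality therefore makes at most one variable inconsistent, which affects $O(1)$ clauses. Give each variable the value at its first occurrence. This falsifies $O(m\eps D^m)$ of the at least $D^m/8$ clauses, and Fact~\ref{fact:pcp} gives $\eps=\Omega(1/m)$.
\end{proof}

\subsubsection{Lossless Maps}

\begin{definition}
A finite family of maps $H_\rho:X\to Y$ is \emph{$(\Lambda,\eps)$-lossless} if, for each distribution $\nu$ supported on at most $\Lambda$ elements of $X$, there are decoders $\Delta_\rho:Y\to X$ with $\pr[\Delta_\rho(H_\rho(x))\ne x]\le\eps$. Here $x\sim\nu$, and $\rho$ is uniform and independent of $x$.
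\end{definition}

\begin{fact}[{\cite[Theorem 3.3]{GUV09}}]\label{fact:guv}
Let $a,h,t$ be positive integers and let $P$ be an irreducible polynomial of degree $a$ over $\F_q$. For a polynomial $f$ of degree less than $a$ and $\rho\in\F_q$, let $H_\rho(f)=\big((f^{h^i}\bmod P)(\rho)\big)_{0\le i<t}\in\F_q^t$. Every set $S$ of at most $h^t$ such polynomials satisfies $\sum_\rho|H_\rho(S)|\ge(q-(a-1)(h-1)t)\,|S|$.
\end{fact}

As observed in~\cite{Che10}, these maps are $\F_2$-linear when $q$ and $h$ are powers of two.

\begin{lemma}\label{lem:lossless}
\begin{enumerate}
\item The family in Fact~\ref{fact:guv} is $(h^t,aht/q)$-lossless.
\item Let a family of linear maps on $\F_2^D$ be $(\Lambda,\eps)$-lossless. Applied column by column to matrices with $D$ rows and any number of columns, it is $(\Lambda,\eps\lceil2\log\Lambda\rceil)$-lossless.
\item Let $\mu\ne0$ be a table. If a map $H$ has a decoder with error $e$ under $|\mu|/\|\mu\|$, then $\big\||H\mu|-H|\mu|\big\|\le2e\|\mu\|$. In particular, $\|H\mu\|\ge(1-2e)\|\mu\|$.
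\end{enumerate}
\end{lemma}

\begin{proof}
(1) Order the support so that $\nu(x_1)\ge\nu(x_2)\ge\cdots$, and decode to the earliest preimage. Let $e_i$ be the probability over $\rho$ that $x_i$ is decoded wrongly. For each $j$,
\[
\sum_{i\le j}e_i=j-\E_\rho\big|H_\rho(\{x_1,\dots,x_j\})\big|\le j\cdot aht/q.
\]
Summation by parts gives $\sum_i\nu(x_i)e_i\le aht/q$.

(2) By a union bound over pairs, some matrix $G$ with $\lceil2\log\Lambda\rceil$ columns makes $x\mapsto xG$ injective on the support. From $H_\rho x$ we can compute $H_\rho xG$. Decode the columns of $xG$ in order, each time using the decoder for its conditional distribution given the earlier columns. Each column is the first to be decoded wrongly with probability at most $\eps$.

(3) Let $\mu^\circ$ be the restriction of $\mu$ to the correctly decoded elements. As $H$ is injective on them, $|H\mu^\circ|=H|\mu^\circ|$. Replacing $\mu^\circ$ by $\mu$ moves each side by at most $e\|\mu\|$.
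\end{proof}

\subsubsection{The Encoding and Its Soundness}

Put $\delta=\ell^{-2}$, and let $K$ be the least power of two with $K\ge36\ell^4D$. Then $K^m=n^{1+o(1)}$. Identify $[K]$ with $\F_K$, and fix a map $u\mapsto\bar u$ from $[K]$ onto $[D]$ whose fibers have equal size.

For $u\in[K]$, define a linear map $E_u:\F_2^D\to\F_2^b$, with $b=O(\ell^2)$. The first output bit is input bit number $\bar u$. The other bits are those of $H_u$ in Fact~\ref{fact:guv}, with $(q,a,h,t)=(K,D,2,3\ell)$. By Lemma~\ref{lem:lossless}(1) and (2), the maps $E_u$ applied column by column are $(n^3,\delta)$-lossless.

A \emph{face} $B$ of $[K]^m$ has a set of at most two free coordinates, and each other coordinate $j$ is fixed to a value $u_j$. Faces are thus points, lines or planes. The \emph{labels} of $B$ form the space
\[
X_B=\F_2^r\otimes Y_1\otimes\dots\otimes Y_m,\qquad Y_j=\begin{cases}\F_2^D&\text{if $j$ is free,}\\ \F_2^b&\text{if $j$ is fixed.}\end{cases}
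\]
An array $A\in\F_2^r\otimes(\F_2^D)^{\otimes m}$ induces a label for $B$, by applying $E_{u_j}$ to each fixed factor. For a subface $B'\subseteq B$, let $\pi_{B'}:X_B\to X_{B'}$ apply $E_{u_j}$ to each newly fixed factor. These maps act on different factors, so restriction through an intermediate face equals direct restriction.

Keeping only the first coordinate in each factor $\F_2^b$ gives the \emph{raw part} of a label. The raw part of a point label is a symbol. The raw part of a line label is an assignment of symbols to the line of $[D]^m$ with fixed coordinates $\bar u_j$, and we call the label legal if this assignment is legal. If $x$ labels a line in direction $j$ through $u$, then $\raw(\pi_ux)$ is the symbol of $\raw(x)$ at position $\bar u_j$.

A \emph{flag} is a pair $(B,B')$ where $B'$ arises from $B$ by fixing one more coordinate. Its \emph{type} records the free coordinates of $B$ and of $B'$. For each type, the flag through a uniformly random point is uniformly distributed.

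\begin{lemma}\label{lem:outer}
Suppose that each face $B$ has a table $\mu_B$ on $X_B$ with at most $n^3$ nonzero entries and $\|\mu_B\|\ge1/2$. Call a flag $(B,B')$ \emph{consistent} if $\|\pi_{B'}\mu_B-\mu_{B'}\|\le\delta$ and, in case $B$ is a line, $\mu_B$ has mass at most $\delta$ on illegal labels. If all but a $\delta$ fraction of the flags of each type are consistent, then the formula is satisfiable.
\end{lemma}

\begin{proof}
\emph{Removing the signs.} Let $\nu_B=|\mu_B|/\|\mu_B\|$. Losslessness gives each flag a decoder $\Delta_{B'\to B}:X_{B'}\to X_B$. Its error $e(B,B')$ under $\nu_B$ averages at most $\delta$ over each type. For a consistent flag, Lemma~\ref{lem:lossless}(3) gives
\[
\big\||\mu_{B'}|-\pi_{B'}|\mu_B|\big\|\le\delta+2e(B,B')\|\mu_B\|.
\]
After normalization, $\nu_{B'}$ and $\pi_{B'}\nu_B$ are at distance at most $2\delta+2e(B,B')$. Define the \emph{defect} of any flag as $e(B,B')$ plus the distance between $\nu_{B'}$ and $\pi_{B'}\nu_B$. The average defect of each type is $O(\delta)$. The defect also bounds the distance between $\Delta_{B'\to B}\,\nu_{B'}$ and $\nu_B$.

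\emph{Transporting one label.} Choose a uniform point $o\in[K]^m$ and a label $f_0\sim\nu_o$. For a point $u$, let $u^i=(u_1,\dots,u_i,o_{i+1},\dots,o_m)$. Let $P^i$ be the line in direction $i$ through $u^{i-1}$ and $u^i$. Set
\[
f_i=\pi_{u^i}\Delta_{u^{i-1}\to P^i}(f_{i-1}),\qquad f(u)=f_m.
\]
Now fix a direction $j$. For $i\ge j$, let $M^i$ be the line in direction $j$ through $u^i$, so that $M^j=P^j$. For $i>j$, let $\Pi^i$ be the plane containing $M^{i-1}$, $M^i$ and $P^i$. Set
\[
g_j=\Delta_{u^{j-1}\to P^j}(f_{j-1}),\qquad z_i=\Delta_{M^{i-1}\to\Pi^i}(g_{i-1}),\qquad g_i=\pi_{M^i}z_i\quad(i>j).
\]
The label $g_m$ does not depend on $u_j$, so we may denote it by $g(M^m)$. This gives a label to every point and every line.

Let $u$ be uniform. Let $\delta^*$ be the total defect of the flags $(P^i,u^{i-1})$, $(P^i,u^i)$, $(\Pi^i,M^{i-1})$, $(\Pi^i,M^i)$ and $(\Pi^i,P^i)$, over all $i$. Each is uniform within its type, so $\E[\delta^*]=O(m\delta)$. Condition on $o$ and $u$. By the triangle inequality along the construction, the laws of $g_i$ and $z_i$ are within $\delta^*$ of $\nu_{M^i}$ and $\nu_{\Pi^i}$ respectively. Hence $g_{i-1}$ is distributed within $2\delta^*$ of $\pi_{M^{i-1}}\nu_{\Pi^i}$, and $\pi_{P^i}z_i$ within $2\delta^*$ of $\nu_{P^i}$. It follows that each of the identities
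\[
\pi_{M^{i-1}}z_i=g_{i-1},\qquad \Delta_{u^{i-1}\to P^i}(\pi_{u^{i-1}}z_i)=\pi_{P^i}z_i
\]
fails with probability $O(\delta^*)$.

We have $f_j=\pi_{u^j}g_j$ by definition. Suppose that $f_{i-1}=\pi_{u^{i-1}}g_{i-1}$ and that both identities hold. The first gives $f_{i-1}=\pi_{u^{i-1}}z_i$, and the second then gives $f_i=\pi_{u^i}z_i=\pi_{u^i}g_i$. Averaging over $o$ and $u$, we get $f(u)=\pi_ug(M^m)$ except with probability $O(m^2\delta)$. Moreover, $g(M^m)$ is illegal with probability $O(m\delta)$, because $\nu_{M^m}$ has mass at most $2\delta$ on illegal labels whenever the flag $(M^m,u)$ is consistent.

\emph{Returning to the grid.} For each $j\in[m]$ and $v\in[D]$, independently choose $\phi_j(v)$ uniformly from the fiber of $v$ in $[K]$. The map $\phi=(\phi_1,\dots,\phi_m)$ sends lines into lines, and it sends a uniform point to a uniform point. Let $A(v)=\raw(f(\phi(v)))$. Let $A_\lambda$ be the raw part of the label that $g$ gives to the line containing $\phi(\lambda)$. Summing over directions, the expected fraction of points counted in Lemma~\ref{lem:grid} is $O(m^3\delta)=O(1/\ell)=o(1/m)$. So the formula is satisfiable.
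\end{proof}

\subsection{Reduction to Sparse Linear Systems and Proof of Theorem~\ref{thm:sparse}}

The tables in Lemma~\ref{lem:outer} are far too large to write down. We now simulate them by small ones.

\paragraph{Parameters.}
Let $N$ be the least power of two with $N\ge\max(K,rD^2b^m)$. Labels have at most $N$ bits, and $\log N=O(\ell^{2/3})$. Let $q_0$ be the least power of four with $q_0\ge\ell^5$. Define
\[
\beta=\frac{\delta}{20N^3},\qquad\Gamma=8N^2q_0^{\log N},\qquad\Lambda=\frac{\kappa\Gamma}{\beta},\qquad\Lambda'=\frac{3N\Lambda^2}{\beta}.
\]
Let $\F$ be the smallest field of characteristic two whose size $Q$ is at least $(\Lambda')^4N/\beta$. Both $1/\beta$ and $\Gamma$ are $n^{o(1)}$. Hence $\Lambda'\le n^3$ and $Q\le\kappa^8n^{o(1)}$.Apply Fact~\ref{fact:guv} with $q=q_0$, $h=\sqrt{q_0}$, and the least $t$ such that $h^t\ge\Lambda$. The range $\cC=\F_{q_0}^t$ has size at most $q_0\Lambda^2$. We can embed $\cC\times\F^3$ in the polynomials of degree less than $a=O(\ell)$. Since $aht/q_0=O(\ell^{-1/2})$, we obtain a $(\Lambda,1/4)$-lossless family
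\[
H_\rho:\cC\times\F^3\to\cC,\qquad\rho\in[q_0].
\]

\paragraph{Probes and summaries.}
Regard $X_B$ as a space of bit strings. The \emph{fingerprint} of a string $x$ at $s\in\F$ is $\ev_s(x)=\sum_ix_is^i$. Two distinct strings in $X_B$ have the same fingerprint for fewer than $N$ values of $s$.

For each face $B$, fix a binary tree of depth at most $\log N$ whose leaves are the bit positions. We identify a node $a$ with its set of leaves, and denote its children by $a_0,a_1$. Let $x_a$ be $x$ with the bits outside $a$ set to zero.

For each face $B$ and each pair of seeds $\omega=(s,s')\in\F^2$, we use the following $\F_2$-linear maps $\psi:X_B\to\F$, called \emph{probes}:
\begin{itemize}
\item the zero map;
\item for each flag $(B,B')$, the map $x\mapsto\ev_s(\pi_{B'}x)$;
\item if $B$ is a line, then for each constraint on $\raw(x)$, the bits that it reads, embedded linearly in $\F$.
\end{itemize}
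There are at most $4N$ probes. Given $\omega$ and $\psi$, the \emph{summary} of $x$ at $a$ is
\[
\sigma_a(x)=\big(\ev_s(x_a),\ \ev_{s'}(x_a),\ \psi(x_a)\big)\in\F^3.
\]
Note that $\sigma_a(x)=\sigma_{a_0}(x)+\sigma_{a_1}(x)$.

\paragraph{Coordinates and equations.}
The coordinates other than $*$ are the entries of the following tables. Each pair $(B,\omega)$ has a table $W_{B,\omega}$ on $\F$. For each probe, each node $a$ and each sequence $\vec\rho\in[q_0]^{\mathrm{depth}(a)}$, it also has a table $T_{a,\vec\rho}$ on $\cC\times\F^3$. If $a$ is internal, it has a table $S_{a,\vec\rho}$ on $\cC\times\F^3\times\F^3$ as well. The component in $\cC$ is called the \emph{context}. For a given probe, let $U$ denote the marginal of the root's $T$-table on $\F^3$.

The pair $(B,\omega)$ contributes the following homogeneous equations to $\cE$, entry by entry, for each probe.
\begin{enumerate}
\item[(E1)] For internal $a$, $T_{a,\vec\rho}$ is the image of $S_{a,\vec\rho}$ under $(c,\sigma_0,\sigma_1)\mapsto(c,\sigma_0+\sigma_1)$.
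\item[(E2)] For internal $a$, $i\in\{0,1\}$ and $\rho\in[q_0]$, the table $T_{a_i,(\vec\rho,\rho)}$ is the image of $S_{a,\vec\rho}$ under $(c,\sigma_0,\sigma_1)\mapsto(H_\rho(c,\sigma_{1-i}),\sigma_i)$.
\item[(E3)] For a leaf $a$, $T_{a,\vec\rho}(c,\sigma)=0$ unless $\sigma=\sigma_a(x)$ for some $x$.
\item[(E4)] The first marginal of $U$ is $W_{B,\omega}$, and the entries of $W_{B,\omega}$ sum to $\bu_*$.
\item[(E5)] For the probe of a flag $(B,B')$, the third marginal of $U$ is $W_{B',\omega}$.
\item[(E6)] For the probe of a constraint, $U(\sigma)=0$ whenever the third component of $\sigma$ encodes a violation.
\end{enumerate}

\paragraph{Groups.}
For $s,y\in\F$, let $G_{B,a,s,y}$ consist of the entries that claim fingerprint $y$ at seed $s$. Precisely, it contains the entry $(c,(y_1,y_2,y_3))$ of a table $T_{a,\vec\rho}$ of $(B,(s_1,s_2))$ if $(s_1,y_1)=(s,y)$ or $(s_2,y_2)=(s,y)$. It is important that one group collects entries from all seed pairs, probes and contexts.

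The pair $(B,(s,s'))$ contributes to $\cG$ the groups $G_{B,a,s,y}$ and $G_{B,a,s',y}$ for all $a$ and $y$. It also contributes a singleton for each entry of each of its $S$-tables.

The number $F$ of faces lies between $K^m\ge n$ and $2K^m$. Put $V=\Gamma FQ^2$. The size bounds in the theorem hold for some $\Theta\le Q^{O(1)}n^{o(1)}$, and we also require $\Theta\ge\beta^{-2}$.

\paragraph{Completeness.}
Take an array that is legal on all lines, and let $x$ be the label it induces on $B$. Give the root a fixed context. If $(a,\vec\rho)$ has context $c$, give $(a_i,(\vec\rho,\rho))$ the context $H_\rho(c,\sigma_{a_{1-i}}(x))$. Let $W_{B,\omega}$, $T_{a,\vec\rho}$ and $S_{a,\vec\rho}$ be unit point masses at
\[
\ev_s(x),\qquad(c,\sigma_a(x)),\qquad(c,\sigma_{a_0}(x),\sigma_{a_1}(x)),
\]
respectively. All equations hold. For fixed $B,a,s$, the only touched group $G_{B,a,s,y}$ is the one with $y=\ev_s(x_a)$. Each pair $(B,\omega)$ therefore contributes at most $4N+4N^2q_0^{\log N}\le\Gamma$ touched groups.

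\paragraph{Soundness.}
Suppose that $\bu_*=1$, that $\bu$ touches at most $\kappa V$ groups, and that $\sum_{\ba\in\cE}|\langle\ba,\bu\rangle|<n/\Theta$. We will construct tables as in Lemma~\ref{lem:outer}.

Call $(B,\omega)$ \emph{tame} if at most $\Lambda$ of its groups are touched and the absolute violations of its equations sum to at most $\beta$. On average over $(B,\omega)$, these two quantities are at most $\kappa\Gamma$ and $\beta^2$. So all but a $2\beta$ fraction of the pairs are tame.

For a face $B$, let $\cL_{a,s}$ be the set of $y$ for which $G_{B,a,s,y}$ is touched. If this set has more than $\Lambda$ elements, replace it by the empty set. No replacement occurs at the seeds of a tame pair. For a string $x$ supported on $a$, put
\[
p_a(x)=\pr_s\big[\ev_s(x)\in\cL_{a,s}\big].
\]
For an internal node $a$, let $\cT_a$ be the set of such strings with $p_a(x)\ge\beta/(N\Lambda)$. For a leaf, let $\cT_a$ consist of both strings supported on it. Write $\cT_B$ for the set at the root. \emph{These sets do not depend on any seed.}

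\begin{claim}\label{clm:lists}
We have $|\cT_a|\le\Lambda'$ for all $a$. For each face $B$, with probability at least $1-3\beta$ over $\omega=(s,s')$, both of the following hold.
\begin{enumerate}
\item[(i)] For every internal node $a$, each $x\in\cT_{a_0}+\cT_{a_1}$ with $\ev_s(x)\in\cL_{a,s}$ and $\ev_{s'}(x)\in\cL_{a,s'}$ belongs to $\cT_a$.
\item[(ii)] The map $\ev_s$ is injective on $\cT_B$, and on $\pi_{B'}(\cT_B)\cup\cT_{B'}$ for every flag $(B,B')$.
\end{enumerate}
\end{claim}

\begin{proof}
Let $X$ be a set of strings supported on $a$. The number of its elements with fingerprint in $\cL_{a,s}$ is at most $\Lambda$ plus the number of pairs that collide under $\ev_s$. Hence
\begin{equation}\label{eq:count}
\sum_{x\in X}p_a(x)\le\Lambda+|X|^2N/Q\le2\Lambda\qquad\text{whenever }|X|\le(\Lambda')^2.
\end{equation}
For internal $a$, a subset of $\cT_a$ of size $\Lambda'$ would make this sum at least $3\Lambda$. This proves the size bound.

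Now apply \eqref{eq:count} to $X=(\cT_{a_0}+\cT_{a_1})\setminus\cT_a$. Since $s$ and $s'$ are independent, (i) fails at $a$ with probability at most
\[
\sum_{x\in X}p_a(x)^2\le\frac{\beta}{N\Lambda}\cdot2\Lambda=\frac{2\beta}{N}.
\]
There are fewer than $N$ internal nodes. Finally, (ii) fails with probability at most $(2K+1)\cdot2(\Lambda')^2N/Q\le\beta$.
\end{proof}

Call a face \emph{good} for $\omega$ if $(B,\omega)$ is tame and satisfies (i) and (ii). By averaging, we can fix one $\omega=(s,s')$ for which at most $5\beta F$ faces are not good. From now on we use only the tables of this $\omega$. For a given face and probe, call $\sigma\in\F^3$ \emph{genuine at $a$} if $\sigma=\sigma_a(x)$ for some $x\in\cT_a$.

\begin{claim}\label{clm:genuine}
For every good face and every probe, $U$ has mass at most $3N^2\beta$ on summaries that are not genuine at the root.
\end{claim}

\begin{proof}
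Let $\bad(a,\vec\rho)$ be the mass of $T_{a,\vec\rho}$ on entries whose summary is not genuine at $a$. At a leaf this is at most $\beta$, by (E3).

Let $a$ be internal, and let $b_i$ be the mass of $S_{a,\vec\rho}$ on entries where $\sigma_i$ is not genuine at $a_i$. Consider a nonzero entry $(c,\sigma)$ of $T_{a,\vec\rho}$. The first two components of $\sigma$ lie in $\cL_{a,s}$ and $\cL_{a,s'}$. By (i), if $\sigma=\sigma_0+\sigma_1$ with both terms genuine, then $\sigma$ is genuine. Therefore (E1) gives
\[
\bad(a,\vec\rho)\le b_0+b_1+\beta.
\]
For each fixed $\sigma_0$, the table $(c,\sigma_1)\mapsto S_{a,\vec\rho}(c,\sigma_0,\sigma_1)$ has at most $\Lambda$ nonzero entries. By Lemma~\ref{lem:lossless}(3), its image under $H_\rho$ retains at least half of its mass, on average over $\rho$. Summing over the non-genuine $\sigma_0$ and using (E2), we get
\[
b_0\le2\,\E_\rho\big[\bad(a_0,(\vec\rho,\rho))\big]+2\beta.
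\]
The symmetric bound holds for $b_1$. So if $\bad\le z$ at both children for all seed sequences, then $\bad\le4z+5\beta$ at $a$. After at most $\log N$ levels, $\bad\le\frac83\beta\cdot4^{\log N}\le3N^2\beta$ at the root.
\end{proof}

For a good face $B$, define $\mu_B(x)=W_{B,\omega}(\ev_s(x))$ for $x\in\cT_B$, and $\mu_B(x)=0$ otherwise. For every other face, let $\mu_B$ be an arbitrary unit point mass. All supports have size at most $\Lambda'\le n^3$.

Fix a good face $B$ and a probe $\psi$. Let $\mu^\psi$ be the table on $\cT_B$ whose value at $x$ is the entry of $U$ at the root summary of $x$. By (ii) and Claim~\ref{clm:genuine}, the first and third marginals of $U$ are within $3N^2\beta$ of $\ev_s\mu^\psi$ and $\psi\mu^\psi$ respectively. By (E4) and (ii),
\begin{equation}\label{eq:close}
\|\mu^\psi-\mu_B\|+\|\ev_s\mu_B-W_{B,\omega}\|=\|\ev_s\mu^\psi-W_{B,\omega}\|\le4N^2\beta.
\end{equation}
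We now check the hypotheses of Lemma~\ref{lem:outer}.
\begin{itemize}
\item By (E4) and \eqref{eq:close}, $\|\mu_B\|\ge1-5N^2\beta\ge1/2$.
\item Let $(B,B')$ be a flag of two good faces, with probe $\psi$. Combining (E5) with \eqref{eq:close} for both faces gives
\[
\|\ev_s\pi_{B'}\mu_B-\ev_s\mu_{B'}\|\le4N^2\beta+3N^2\beta+\beta+4N^2\beta\le\delta.
\]
By (ii), the left-hand side equals $\|\pi_{B'}\mu_B-\mu_{B'}\|$.
\item Let $B$ be a good line and let $\psi$ be the probe of a constraint. By (E6), $\mu^\psi$ has mass at most $\beta$ on labels that violate it, so $\mu_B$ has mass at most $5N^2\beta$ on them. There are at most $N$ constraints, so the illegal mass is at most $5N^3\beta\le\delta$.
\end{itemize}
Each choice of free coordinates gives at least $K^{m-2}$ faces, and at most $10\beta K^m$ faces are not good. So in each type, at most a $20\beta K^2\le\delta$ fraction of the flags contain a face that is not good. By Lemma~\ref{lem:outer}, the formula is satisfiable. This proves Theorem~\ref{thm:sparse}.\qed

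\subsection{Reduction to Learning and Proof of Theorem~\ref{thm:red}}

The label will be carried by a random variable that almost always equals $1$, yet looks symmetric at low frequencies. We build it by the usual method of moment matching.

\begin{lemma}\label{lem:signal}
For an integer $k\ge1$ and $0<\eta<1$, let $S=2k/\eta$. There is an explicit random variable $\vartheta$ with $|\vartheta|\le kS$ and $\pr[\vartheta=1]\ge1-\eta$, such that $|\E[\sin(t\vartheta)]|\le2^{-k}$ whenever $|t|\le t_0:=1/(eS)$.
\end{lemma}

\begin{proof}
Let $P_1,\dots,P_k$ be the Lagrange basis polynomials for the nodes $S^2,(2S)^2,\dots,(kS)^2$. Put $a_j=-P_j(1)/(jS)$. By interpolation, $1+\sum_ja_j(jS)^i=0$ for every odd $i$ with $1\le i<2k$. Also,
\[
|P_j(1)|\le\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le2,
\]
so $\sum_j|a_j|\le\eta$. Let $\vartheta$ take the values $1$ and $\sign(a_j)\,jS$ with probabilities proportional to $1$ and $|a_j|$. Its odd moments below $2k$ vanish. By Taylor's theorem,
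\[
|\E[\sin(t\vartheta)]|\le\frac{(|t|kS)^{2k+1}}{(2k+1)!}\le\Big(\frac{e|t|S}{2}\Big)^{2k+1}\le2^{-k}.\qedhere
\]
\end{proof}

Set $k=L\ell^2$, $\eta=1/(4L)$ and $\kappa=2k/\eta\le n$. Apply Theorem~\ref{thm:sparse} and Lemma~\ref{lem:signal} with these values, and define
\[
\theta=\frac1{4\Theta^3},\qquad\lambda_1=\frac{4\Theta}{t_0}\sqrt{\frac{2k\Theta}{n}},\qquad\lambda_2=\frac2{\theta t_0},\qquad p=\frac\eta V,\qquad\sigma^2=\frac{\eta}{4d}.
\]
Choose $y\in\{\pm1\}$ uniformly, and make each group \emph{active} with probability $p$. Let $g_\ba$, $g_{G,i}$ and $\bg\in\R^d$ be standard Gaussians, with all choices independent. Put
\[
\bz_0=y\vartheta\,\be^*+\lambda_1\sum_{\ba\in\cE}g_\ba\,\ba+\lambda_2\sum_{G\text{ active}}\ \sum_{i\in G}g_{G,i}\,\be^i,\qquad\bz=\bz_0+\sigma\bg.
\]

The expected number of active groups is at most $\Theta$. By a Chernoff bound, their number exceeds $6\Theta+k$ with probability at most $2^{-k}$. For any smaller active set, $\bz-y\vartheta\be^*$ is a centered Gaussian vector whose covariance has trace at most
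\[
v=\lambda_1^2\,n\Theta^2+\lambda_2^2(6\Theta+k)\Theta+1=L^{O(1)}n^{o(1)}.
\]
Such a vector has $\E\exp(\|\cdot\|_2^2/(4v))\le\sqrt2$. Hence $\pr[\|\bz\|_2>R]\le2^{1-k}$ for
\[
R=kS+2\sqrt{(k+1)v}=L^{O(1)}n^{o(1)}.
\]
Let $\D$ be the law of $(\bz/\max(R,\|\bz\|_2),\,y)$, and let $\gamma=1/(3R\sqrt d)$. The bounds on $\gamma$ and $d$ follow from $d\le n\Theta$.

\paragraph{Completeness.}
Let $\bw$ be the vector from Theorem~\ref{thm:sparse}, so that $\|\bw\|_2\le\sqrt d$. Each of the following four events fails with probability at most $\eta$: $\vartheta=1$; no group touched by $\bw$ is active; $|\sigma\langle\bw,\bg\rangle|\le1/2$; and $\|\bz\|_2\le R$. When they all occur, $y\langle\bw,\bz\rangle\ge1/2$. The unit vector in the direction of $\bw$ then has margin at least $1/(2R\sqrt d)>\gamma$. Thus $\opt_\gamma^\D\le4\eta=1/L$.

\paragraph{Soundness.}
Suppose that the formula is unsatisfiable.

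\begin{claim}\label{clm:fourier}
For every $\bu\in\R^d$, we have $\big|\E[y\,e^{\mathrm i\langle\bu,\bz_0\rangle}]\big|\le2^{-k}$.
\end{claim}

\begin{proof}
By independence, the expectation equals $\mathrm i\,\E[\sin(\bu_*\vartheta)]\cdot\Phi_1\Phi_2$, where
\[
\Phi_1=\exp\Big(-\frac{\lambda_1^2}2\sum_{\ba\in\cE}\langle\ba,\bu\rangle^2\Big),\qquad
\Phi_2=\prod_{G\in\cG}\Big(1-p+p\exp\Big(-\frac{\lambda_2^2}2\sum_{i\in G}\bu_i^2\Big)\Big).
\]
Suppose that the claim fails. Then all three factors exceed $2^{-k}$ in absolute value. By Lemma~\ref{lem:signal}, $|\bu_*|>t_0$. Let $\bu'=\bu/\bu_*$, and obtain $\bu''$ from $\bu'$ by zeroing the entries of absolute value at most $\theta$.

Each group touched by $\bu''$ contributes a factor of at most $1-p+pe^{-2}\le e^{-p/2}$ to $\Phi_2$. So $\bu''$ touches at most $2k/p=\kappa V$ groups. From $\Phi_1>2^{-k}$ we get $\sum_\ba\langle\ba,\bu'\rangle^2\le2k/(\lambda_1t_0)^2$. By Cauchy--Schwarz and the size bounds,
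\[
\sum_{\ba\in\cE}|\langle\ba,\bu''\rangle|\le\frac{\sqrt{2kn\Theta}}{\lambda_1t_0}+n\Theta^2\theta=\frac n{2\Theta}.
\]
This contradicts the soundness of Theorem~\ref{thm:sparse}.
\end{proof}

Let $h$ be as in Theorem~\ref{thm:red}. It depends only on the orthogonal projection $P$ onto some subspace of dimension $s\le L$. Consider the signed measure $A\mapsto\E[y\,\mathbf 1(P\bz\in A)]$ on this subspace. By Claim~\ref{clm:fourier}, its Fourier transform at $\bu$ is at most $2^{-k}e^{-\sigma^2\|\bu\|_2^2/2}$ in absolute value. By Fourier inversion, it has a density bounded by $2^{-k}\sigma^{-s}$. Integrating over the ball of radius $R$, and paying separately for the event $\|\bz\|_2>R$, gives
\[
|\E_\D[y\,h(\bx)]|\le(2R/\sigma)^s\,2^{-k}+O(2^{-k}).
\]
Since $2R/\sigma\le2^{O(\ell)}$ and $k=L\ell^2$, this is at most $2^{-k/2}\le4^{-L}$. This proves Theorem~\ref{thm:red}.\qed

\begin{remark}\label{rem:bits}
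It suffices to generate the examples to $\poly(n)$ bits of accuracy. Because of the term $\sigma\bg$, moving $\bz$ by at most $\sigma2^{-k}$ changes the value of any fixed affine halfspace with probability $O(2^{-k})$. Soundness is therefore preserved for functions of $L$ affine halfspaces, which is all that we use below. Completeness is preserved because of the slack in the margin.
\end{remark}

\subsection{Proofs of Theorems~\ref{thm:main},~\ref{thm:np} and Corollary~\ref{cor:question}}

In each proof we decide 3SAT as follows. We run the learner on $\D$, rejecting if it exceeds its time bound, and then estimate the error of its output on fresh samples. Decreasing $\gamma$ cannot increase $\opt_\gamma^\D$, so the learner may be given any margin below the one from Theorem~\ref{thm:red}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Let $C=4C_0+6$. Apply Theorem~\ref{thm:red} with $L=\lceil n^c\rceil$, and use the margin $\gamma=n^{-1/2-(C_0+1)c}$. Then $1/\gamma\le n$, so $(1/\gamma)^c\le L$. If the formula is satisfiable, then $\opt_\gamma^\D\le\gamma^c$, and with probability at least $2/3$ the output has error at most $1/2-2^{-L}$. Otherwise, every permitted output has error at least $1/2-4^{-L}/2$. These cases can be told apart with $2^{O(L)}$ samples. Both $(1/\gamma)^{2-Cc}$ and $d^{1-Cc}$ are at most $n^{1-c}$. The total time is thus $2^{O(n^{1-c})}$, which contradicts randomized SH.
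\end{proof}

Remark~\ref{rem:nets} has the same proof. In the unsatisfiable case, the hinge loss of $f$ is at least $1-\E[yf(\bx)]\ge1-2^L\cdot4^{-L}$.

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Use the same parameters. Now $(\gamma/d)^a=1/\poly(n)$, which is much larger than $4^{-L}$. Polynomially many samples therefore suffice for the final test. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:question}]
Choose a constant $L$ with $\alpha/L+\eps\le1/2-2^{-L}$. Theorem~\ref{thm:red} gives dimension $d=n^{1+o(1)}$ and margin $\gamma_0=n^{-1/2-o(1)}$, so $\gamma(d)>\gamma_0$. Following~\cite{DKM19}, pad the examples with zeros up to the least $d'>d$ for which $\gamma(d')\le\gamma_0$. Then $\gamma(d')\ge\zeta\gamma_0$, and
\[
\log d'\le(\zeta\gamma_0)^{-1/(1/2+\zeta)}=n^{1-\Omega(1)}.
\]
So the learner runs in time $2^{n^{1-\Omega(1)}}$. Its error is at most $1/2-2^{-L}$ in the satisfiable case, with probability at least $2/3$, and is at least $1/2-4^{-L}/2$ otherwise. This contradicts randomized SH.
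\end{proof}

\section{Conclusions and Open Problems}

The exponent $2$ in the runtime of proper learning is not the price of a good approximation ratio. It is already needed to gain advantage $2^{-(1/\gamma)^{o(1)}}$ on almost separable data, and it stops being needed at advantage $2^{-(1/\gamma)^{\Omega(1)}}$.

For advantage $2^{-(1/\gamma)^c}$, we have placed the exponent between $2-Cc$ and $2-c$. Its exact value is open, and it may depend on whether $\opt_\gamma^\D$ is close to $0$ or close to $1/2$. It would also be interesting to know whether the exponent $2$ persists, under SH, for learners that output polynomial threshold functions of degree $(1/\gamma)^{o(1)}$.

\end{document}
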